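# Sharp Berry–Esseen Bounds for Cross-Validation with Applications to Stable Learning and Cross-Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case accuracy of the normal approximation for $K$-fold cross-validation, for every $K$ from $2$ to the sample size $n$. Suppose that replacing one training point changes the standardized loss by at most $\rho/\sqrt n$ in $L^q$, where $q\in[2,\infty]$. We show that the Kolmogorov distance to the normal law is at most of order
$$n^{-1/2}+\min\{K^{1/(2q)}\rho,\ \rho^{q/(q+1)}\},$$
and that this order is attained for all $n$, $K$, $q$ and $\rho\le1$. The same rate governs the coverage error of the usual confidence intervals. For leave-one-out with stability of order $1/n$, the exact rate is $n^{-1/3}$ under loss stability and $n^{-1/2}$ under uniform stability. We apply the method to the training error of uniformly stable algorithms and to debiased machine learning.

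## 1 Introduction

Cross-validation (CV) is the standard way to assess and compare learning algorithms, and its error bars usually rest on a normal approximation. The held-out losses are dependent, because each observation is used both for testing and for training. A central limit theorem nevertheless holds for sufficiently stable algorithms [1, 2]. To our knowledge, no matching upper and lower bounds on its accuracy are known. In particular, it has been unclear whether the accuracy deteriorates with the number of folds, and whether this depends on the notion of stability.

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, divided into folds $I_1,\dots,I_K$ of size $m=n/K$. Let $S_k$ be the sample with fold $k$ removed. Write $\ell(\zeta;S)$ for the loss at a point $\zeta$ of the predictor trained on $S$, and $R(S)=\mathbb E_Z\ell(Z;S)$ for its risk. The CV estimate and its target, the $K$-fold test error, are
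$$\hat R_n=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\ell(Z_i;S_k),\qquad R_n=\frac1K\sum_{k=1}^KR(S_k).$$
Put $\bar\ell(\zeta)=\mathbb E\ell(\zeta;S_1)$ and $\sigma^2=\operatorname{Var}\bar\ell(Z)$. We study
$$T=\frac{\sqrt n(\hat R_n-R_n)}{\sigma},\qquad d_n=\sup_{z\in\mathbb R}|\mathbb P(T\le z)-\Phi(z)|.$$

We make three contributions.

- We find the worst-case order of $d_n$ for every number of folds and for the whole scale of conditions between loss stability and uniform stability. The upper and lower bounds match without logarithmic factors. No second-order stability is assumed.
- We obtain the same rate for the coverage error of studentized intervals, again with a lower bound.
- We prove a Berry–Esseen bound for the training error of any uniformly stable algorithm. For cross-fitting with arbitrary learners, we bound the coverage error linearly in the nuisance errors.

Section 2 reviews earlier work. Section 3 treats the normal approximation, Section 4 the confidence intervals, and Section 5 the applications. The proofs are in the appendices.

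**Notations.** We write $\|\cdot\|_q$ for the $L^q$ norm, $|\cdot|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. The relation $\lesssim$ hides an absolute constant, and $\lesssim_q$ a constant that depends only on $q$. We set
$$\Psi_q(K,r)=\min\{K^{1/(2q)}r,\ r^{q/(q+1)}\}\quad(2\le q<\infty),\qquad \Psi_\infty(K,r)=r.$$

## 2 Related works

Uniform stability was introduced in [3], loss stability in [14], and $L^q$ stability was studied in [6]. Bayle, Bayle, Janson and Mackey [2] proved that CV is asymptotically linear and normal under loss stability, and gave consistent variance estimators. Theirs is the closest work to ours. Austern and Zhou [1] gave quantitative bounds in the Wasserstein distance, which lose a square root when converted to the Kolmogorov distance. Kissel and Lei [13] treated many algorithms simultaneously, with bounds involving fractional powers of the stability parameter. The mean squared error, bias and variance of CV are studied in [16, 21, 22].

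For uniformly stable algorithms, the works [11, 4] established nearly optimal moment bounds, and [17] removed the remaining factor $\log n$. These bounds control the size of the nonlinear remainder. An optimal Berry–Esseen bound also requires that its large values do not concentrate on the event where the linear term is near a given threshold.

The general tool for that purpose is the randomized concentration inequality of Chen and Shao [7], extended to convex sets in [19, 5]. It measures the remainder through its response to replacing one observation. For CV, the resulting bound is of the right order only when $K$ is bounded. We compare the bounds after Theorem 3.

## 3 Accuracy of normal approximation for CV

Let $S$ be a sample of size $n-m$, independent of $Z$. Let $S^j$ be $S$ with its $j$-th entry replaced by an independent copy. Define
$$\psi(\zeta)=\frac{\bar\ell(\zeta)-\mathbb E\bar\ell(Z)}{\sigma},\qquad u(\zeta;S)=\frac{\ell(\zeta;S)-\bar\ell(\zeta)}{\sigma},\qquad g(\zeta;S)=u(\zeta;S)-\mathbb E_Zu(Z;S).$$
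The function $g$ has mean zero in each argument when the other is fixed. We use the following assumptions.

**A1.** The observations are i.i.d., and $K\ge2$ divides $n$. The function $\ell$ is measurable and square integrable, $R$ and $\bar\ell$ are finite everywhere, and $\sigma>0$.

**A2.** The quantity $\beta=n^{-1/2}\,\mathbb E|\psi(Z)|^3$ is finite.

**A3($q$).** The quantity $\rho_q=\sqrt n\,\max_j\|g(Z;S)-g(Z;S^j)\|_q$ is finite. For $q=\infty$, the norm means the supremum over all values of the arguments.

Note that $\beta\ge n^{-1/2}$. The algorithm need not be symmetric, and everything may depend on $n$. For symmetric algorithms, $\sigma^2\rho_2^2/n$ is the loss stability of [14], and the stability condition of [2] is $\rho_2\to0$. A uniformly $\varepsilon$-stable algorithm has $\rho_\infty\le2\sqrt n\,\varepsilon/\sigma$. To cover learners that are consistent but unstable, we set
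$$r_q=\min\{\rho_q,\ \sqrt K\,\|g(Z;S)\|_q\}\quad(q<\infty),\qquad r_\infty=\rho_\infty .$$

### 3.1 Berry–Esseen bound for the CV estimate

By the definitions, $T=W+D$, where
$$W=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i),\qquad D=\sum_{k=1}^KD_k,\qquad D_k=\frac1{\sqrt n}\sum_{i\in I_k}g(Z_i;S_k).$$
The events $\{T\le z\}$ and $\{W\le z\}$ can differ only when $|W-z|\le|D|$. We therefore bound $D$ on thin slabs around $\{W=z\}$. Write $\mathbf 1_\delta=\mathbf 1\{|W-z|\le\delta\}$.

**Theorem 1.** *Assume A1, A2 and A3($q$). Let $z\in\mathbb R$ and $\delta\ge\beta$.*

*(a) If $2\le q<\infty$, then $\mathbb E[|D|^q\mathbf 1_\delta]\lesssim_q r_q^q\min\{1,\sqrt K\delta\}$.*

*(b) If $q=\infty$, then $\mathbb E[D^2\mathbf 1_\delta]\lesssim\rho_\infty^2\,\delta$.*

Part (a) is proved in Appendix B. We write $D$ as an average of variables of size $r_q$, each of which ignores about half a fold. The ignored observations supply the anti-concentration. Part (b) is proved in Appendix C, by counting the fixed points of a family of random maps of the discrete cube. Summing Theorem 1 over dyadic slabs gives the main result.

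**Theorem 2.** *Assume A1, A2 and A3($q$) with $q\in[2,\infty]$. Then*
$$d_n\lesssim_q\beta+\Psi_q(K,r_q)\le\beta+\Psi_q(K,\rho_q).$$

The proof is in Appendix A.

### 3.2 Lower bound

Let $\mathcal P_q(\rho)$ be the class of problems satisfying A1 with a symmetric algorithm, loss in $[0,2]$, $|\psi|\equiv1$, $u=g$ and $\rho_q\le\rho$. Every problem in this class has $\beta=n^{-1/2}$.

**Theorem 3.** *For every $n$, every divisor $K\ge2$ of $n$, every $q\in[2,\infty]$ and every $\rho\in(0,1]$, some problem in $\mathcal P_q(\rho)$ satisfies*
$$d_n\gtrsim n^{-1/2}+\Psi_q(K,\rho).$$

The construction is in Appendix E.

**Discussion.** For finite $q$, the stability term grows like $K^{1/(2q)}$ until $K=\rho^{-2q/(q+1)}$, and is constant afterwards. Under uniform stability it does not depend on $K$. For $\rho\asymp n^{-1/2}$, the exact worst-case rates are as follows.

| Stability | Fixed $K$ | General $K$ | Leave-one-out |
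|---|---|---|---|
| $q=2$ | $n^{-1/2}$ | $\min\{K^{1/4}n^{-1/2},\,n^{-1/3}\}$ | $n^{-1/3}$ |
| $2<q<\infty$ | $n^{-1/2}$ | $\min\{K^{1/(2q)}n^{-1/2},\,n^{-q/(2q+2)}\}$ | $n^{-q/(2q+2)}$ |
| $q=\infty$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Earlier tools give parts of the upper bound. The variance bound of [2] and Chebyshev's inequality give $\beta+\rho_2^{2/3}$. A direct application of [7] gives $\beta+\sqrt K\rho_2$. For small $\rho_\infty$, the moment bound of [17] gives $\beta+\rho_\infty\log(1/\rho_\infty)$. Theorem 2 replaces $\sqrt K$ by $K^{1/4}$, removes the logarithm, and covers all intermediate $q$. Theorem 3 shows that no further improvement is possible.

**Remark 1.** For fixed $K$, Theorem 2 gives $d_n=O(\beta+\|g\|_2)$. This is linear in the variability of the trained loss and needs no bound on the influence of individual observations.

## 4 Confidence intervals for CV

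In practice $\sigma^2$ is replaced by the estimator
$$\hat\sigma^2=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\bigl(\ell(Z_i;S_k)-\hat R_n\bigr)^2$$
of [2]. This estimator also responds to differences between the risks $R(S_k)$. We therefore define $\tilde\rho_q$ and $\tilde r_q$ like $\rho_q$ and $r_q$, with $u$ in place of $g$. Jensen's inequality gives $r_q\le2\tilde r_q$.

**A4($q$).** The quantities $\tilde\rho_q$ and $\beta_4=(\mathbb E\psi(Z)^4/n)^{1/2}$ are finite.

By the Cauchy–Schwarz inequality, $\beta\le\beta_4$.

**Theorem 4.** *Assume A1 and A4($q$) with $q\in[2,\infty]$. Then for every $z\in\mathbb R$,*
$$\bigl|\mathbb P\bigl(\sqrt n(\hat R_n-R_n)\le z\hat\sigma\bigr)-\Phi(z)\bigr|\lesssim_q(1+|z|)\bigl(\beta_4+\Psi_q(K,\tilde r_q)\bigr).$$
*The same bound holds with a strict inequality in the event.*

The proof is in Appendix D. Applying the theorem at $z$ and $-z$ bounds the coverage error of the interval $\hat R_n\pm z\hat\sigma/\sqrt n$. The next result shows that an error of this order can occur as undercoverage at a prescribed level.

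**Theorem 5.** *For each $z\ge0$ there are constants $c_z,C_z,K_z>0$ with the following property. For all $n,K,q,\rho$ as in Theorem 3, some problem in $\mathcal P_q(\rho)$ satisfies*
$$\mathbb P\bigl(\sqrt n(\hat R_n-R_n)>z\hat\sigma\bigr)\ge1-\Phi(z)+c_z\Psi_q(K,\rho)-C_zn^{-1/2}.$$
*If $z>0$ and $K\ge K_z$, the same problem satisfies*
$$\mathbb P\bigl(\sqrt n|\hat R_n-R_n|>z\hat\sigma\bigr)\ge2(1-\Phi(z))+c_z\Psi_q(K,\rho)-C_zn^{-1/2}.$$

The proof is in Appendix E.

**Discussion.** The algorithm in Theorem 5 is built for the given $n$, $K$ and $z$, so the theorem describes what stability alone can guarantee. Its risk is constant. Hence the lower bounds also apply when the target is the expected risk $\mathbb ER_n$.

## 5 Applications to stable learning and cross-fitting

**Regularized risk minimization.** Let the loss be convex and $L$-Lipschitz in a Hilbert space parameter $w$, and minimize the empirical risk plus $\lambda\|w\|^2/2$. On $N$ points this algorithm is uniformly $2L^2/(\lambda N)$-stable, by the argument of [3]. For every $K$, including leave-one-out, the coverage error at a fixed level is therefore
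$$O\Bigl(\beta_4+\frac{L^2}{\lambda\sigma\sqrt n}\Bigr).$$
No smoothness is needed, so support vector machines are included. The training error obeys a bound of the same form.

**Corollary 1.** *Let $S=(Z_1,\dots,Z_n)$, and define $\bar\ell,\sigma,\psi,\beta$ using training samples of size $n$. Assume A1 and A2. Suppose that replacing one entry of $S$ always changes $\ell(\zeta;S)$ by at most $\varepsilon$. Then*
$$\sup_z\Bigl|\mathbb P\Bigl(\frac1{\sigma\sqrt n}\sum_{i=1}^n\bigl(\ell(Z_i;S)-R(S)\bigr)\le z\Bigr)-\Phi(z)\Bigr|\lesssim\beta+\frac{\sqrt n\,\varepsilon}{\sigma}.$$

**Nearest neighbours.** Consider regression with $\kappa$ nearest neighbours, responses in $[0,1]$, squared loss, and almost surely no ties. A replacement affects a test point with probability at most $2\kappa/(n-m)$, and then changes its loss by at most $2/\kappa$. Thus $\tilde\rho_2\le4/(\sigma\sqrt\kappa)$. If $\sigma$ is bounded below, the coverage error is
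$$O\bigl(n^{-1/2}+\min\{K^{1/4}\kappa^{-1/2},\ \kappa^{-1/3}\}\bigr)$$
in any dimension.

**Cross-fitting.** Debiased machine learning [8] estimates $\theta_0=\mathbb E\varphi(Z;\eta_0)$ by $\hat\theta=\hat R_n$, with $\ell(\zeta;S)=\varphi(\zeta;\hat\eta(S))$ for a learner $\hat\eta$ of the nuisance $\eta_0$. Here we define $\sigma,\psi,u,g,\beta_4$ with $\varphi(\cdot\,;\eta_0)$ in place of $\bar\ell$, and put
$$e_1=\|u(Z;S)\|_2,\qquad e_2=\sqrt n\,\|R(S)-\theta_0\|_2/\sigma.$$

**Corollary 2.** *Assume A1. For any learner and every $z\in\mathbb R$,*
$$\bigl|\mathbb P\bigl(\sqrt n(\hat\theta-\theta_0)\le z\hat\sigma\bigr)-\Phi(z)\bigr|\lesssim(1+|z|)\bigl(\beta_4+\Psi_2(K,\sqrt K e_1+e_2)\bigr).$$

For doubly robust scores, $e_1$ is controlled by the nuisance errors and $e_2$ by $\sqrt n$ times their product. For fixed $K$ our bound is linear in $e_1+e_2$. The finite-sample bound of [9], once its free parameter is optimized, scales as the square root of the corresponding errors. Both corollaries are proved in Appendix D.

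## 6 Conclusion

We have identified the worst-case accuracy of the normal approximation for CV in terms of the sample size, the number of folds and the stability of the algorithm. Many folds have a real cost under every finite-moment stability condition, and no cost under uniform stability. Two questions remain. The first is the sharp dependence on the number of algorithms in simultaneous comparisons. The second is the corresponding upper bound for the expected risk, where the fluctuations of $R_n$ also contribute.

## Appendix A. Anti-concentration with a random width

Throughout, $\delta\ge\beta$. By the classical Berry–Esseen theorem, every set $B$ of $s\ge1$ indices satisfies
$$\sup_x\mathbb P\Bigl(\Bigl|n^{-1/2}\sum_{i\in B}\psi(Z_i)-x\Bigr|\le\delta\Bigr)\lesssim(\delta+\beta)\sqrt{n/s}\lesssim\delta\sqrt{n/s}.\tag{1}$$
We say that $U$ *ignores $s$ observations* if it is a function of the observations outside a fixed set of $s$ indices.

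**Lemma 1.** *If $U$ ignores $s\ge0$ observations, then $\mathbb E[|U|^q\mathbf 1_\delta]\lesssim\delta\sqrt{n/(s\vee1)}\;\mathbb E|U|^q$. In particular, if $s\ge\lfloor m/2\rfloor$, then $\mathbb E[|U|^q\mathbf 1_\delta]\lesssim\min\{1,\sqrt K\delta\}\,\mathbb E|U|^q$.*

*Proof.* For $s\ge1$, condition on the other observations and use (1). For $s=0$, use $\delta\sqrt n\ge1$. Finally, $\lfloor m/2\rfloor\vee1\ge m/3$. ∎

**Lemma 2.** *Let $Y\ge0$ be a random variable and $2\le q<\infty$.*

*(a) If $\mathbb E[Y^q\mathbf 1_\delta]\le A^q\delta$ for all $\delta\ge\beta$, then $\mathbb P(|W-z|\le Y)\lesssim\beta+A$.*

*(b) If $\|Y\|_q\le A$, then $\mathbb P(|W-z|\le Y)\lesssim\beta+A^{q/(q+1)}$.*

*Proof.* For (a), let $a=A\vee\beta$. By (1) and Markov's inequality, the probability is at most
$$\mathbb P(|W-z|\le a)+\sum_{j\ge0}\mathbb P\bigl(Y>2^ja,\ |W-z|\le2^{j+1}a\bigr)\lesssim a+\sum_{j\ge0}2^{j+1-jq}a\lesssim a.$$
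For (b), the probability is $\lesssim a+(A/a)^q$ for every $a\ge\beta$. Take $a=\beta\vee A^{q/(q+1)}$. ∎

**Proof of Theorem 2.** We have $|\mathbb P(T\le z)-\Phi(z)|\lesssim\beta+\mathbb P(|W-z|\le|D|)$. For finite $q$, Theorem 1(a) verifies Lemma 2(a) with $A\lesssim_qK^{1/(2q)}r_q$. Letting $\delta\to\infty$, it also verifies Lemma 2(b) with $A\lesssim_qr_q$. For $q=\infty$, use Theorem 1(b) and Lemma 2(a) with exponent $2$. ∎

**Lemma 3.** *Let $F$ be a function of $Z_1,\dots,Z_n$ with $\mathbb E[F\mid Z_i]=0$ for some $i$. Suppose that changing any one $Z_j$ with $j\ne i$ changes $F$ by at most $\varepsilon$. Then $\|F\|_8\lesssim\sqrt n\,\varepsilon$ and $\mathbb E[F^4\mathbf 1_\delta]\lesssim n^2\varepsilon^4\delta$.*

*Proof.* The first bound is the bounded differences inequality, applied conditionally on $Z_i$.

For the second, choose nested sets $B_0\subset\dots\subset B_J=\{j:j\ne i\}$ with $|B_t|=2^t$ for $t<J$ and $|B_J|\le2^J$. Let $F_t$ be $F$ averaged over the observations in $B_t$. Then $F_J=0$ and $|F-F_0|\le\varepsilon$.

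For $t<J$, the difference $F_t-F_{t+1}$ ignores $2^t$ observations. Given the observations outside $B_{t+1}$, it is a centered function of at most $2^t$ variables with differences bounded by $\varepsilon$. So its $L^4$ norm is $\lesssim2^{t/2}\varepsilon$. By Lemma 1,
$$\|F\mathbf 1_\delta\|_4\lesssim\varepsilon\delta^{1/4}+\sqrt n\,\varepsilon\,\delta^{1/4}\sum_{t<J}(2^t/n)^{3/8}\lesssim\sqrt n\,\varepsilon\,\delta^{1/4}.\qquad∎$$

## Appendix B. Proof of Theorem 1(a)

Let $\mathbb E_k$ denote averaging over fold $k$. Put $\Delta_k=\mathrm I-\mathbb E_k$ and $\mathcal L=\sum_k\Delta_k$. The $\Delta_k$ are commuting self-adjoint projections. The spectrum of $\mathcal L$ lies in $\{0,\dots,K\}$, and its kernel consists of the constants. Every function of $\mathcal L$ is thus a polynomial in $\mathcal L$ and acts on every $L^p$. Define $\mathcal R_k=\Delta_k\mathcal L^{-1/2}$, with $\mathcal L^{-1/2}=0$ on constants.

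### B.1 A bound for Riesz transforms

We use two results of Stein [20, Chapters III and IV]. Let $(P_t)$ be a symmetric Markov semigroup and $1<p<\infty$. With constants depending only on $p$,
$$\bigl\|\sup_t|P_tF|\bigr\|_p\lesssim_p\|F\|_p,\qquad \|F-P_\infty F\|_p\lesssim_p\Bigl\|\Bigl(\int_0^\infty t\,|\partial_tP_tF|^2dt\Bigr)^{1/2}\Bigr\|_p,\tag{2}$$
where $P_\infty$ is the projection onto invariant functions. On the discrete cube, the next lemma is a weak form of the inequalities of Lust-Piquard [15]. We prove it for product spaces by adapting Stein's classical argument.

**Lemma 4.** *For $2\le q<\infty$ and $f_1,\dots,f_K\in L^q$, we have $\|\sum_k\mathcal R_kf_k\|_q^2\lesssim_q\sum_k\|f_k\|_q^2$.*

*Proof.* Let $p=q/(q-1)\in(1,2]$. By duality, it suffices to prove
$$\sum_k\|\mathcal R_kF\|_p^2\lesssim_p\|F\|_p^2.\tag{3}$$
Splitting $F$ into positive and negative parts and approximating, we may assume that $F$ is bounded and bounded below by a positive constant.

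The semigroup $e^{-t\mathcal L}=\prod_k(e^{-t}\mathrm I+(1-e^{-t})\mathbb E_k)$ is symmetric and Markov. By subordination, so is $P_t=e^{-t\sqrt{\mathcal L}}$. Put $v_t=P_tF$ and $M=\sup_tv_t$. A superscript $(k)$ means that fold $k$ is replaced by an independent copy. Set
$$M_k=M\vee M^{(k)},\qquad G_k^2=\int_0^\infty t\,(v_t-v_t^{(k)})^2dt.$$

Let $\phi(t)=\mathbb Ev_t^p$. Since $\partial_t^2v_t=\mathcal Lv_t$,
$$\begin{aligned}\phi''(t)\ge p\,\mathbb E[v_t^{p-1}\mathcal Lv_t]&=\frac p2\sum_k\mathbb E\bigl[(v_t^{p-1}-(v_t^{(k)})^{p-1})(v_t-v_t^{(k)})\bigr]\\&\ge\frac{p(p-1)}2\sum_k\mathbb E\bigl[M_k^{p-2}(v_t-v_t^{(k)})^2\bigr].\end{aligned}$$
The derivative $\phi'$ decays exponentially, so $\int_0^\infty t\phi''(t)\,dt=\phi(0)-\phi(\infty)\le\|F\|_p^p$. Hence $\sum_k\mathbb E[M_k^{p-2}G_k^2]\lesssim_p\|F\|_p^p$. Hölder's inequality gives
$$\|G_k\|_p^2\le\mathbb E[M_k^{p-2}G_k^2]\,\|M_k\|_p^{2-p}.$$
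The first bound in (2) now yields $\sum_k\|G_k\|_p^2\lesssim_p\|F\|_p^2$.

Finally, $\mathcal R_kF$ has mean zero and $\partial_tP_t\mathcal R_kF=-\Delta_kv_t$. The variable $\Delta_kv_t$ is the average of $v_t-v_t^{(k)}$ over the independent copy. The second bound in (2) and Jensen's inequality give $\|\mathcal R_kF\|_p\lesssim_p\|G_k\|_p$, which proves (3). ∎

### B.2 Bounding the remainder

**Lemma 5.** *For $I\subset I_k$, let $D_I=n^{-1/2}\sum_{i\in I}g(Z_i;S_k)$. Then $\sum_{l=1}^K\|\Delta_lD_I\|_q^2\lesssim_qr_q^2/K$.*

*Proof.* We use the inequality $\|\sum_jd_j\|_q^2\le(q-1)\sum_j\|d_j\|_q^2$ for martingale differences [18]. Given $S_k$, the summands of $D_I$ are independent and centered. Hence $\|D_I\|_q^2\le(q-1)\|g\|_q^2/K$, and
$$\sum_l\|\Delta_lD_I\|_q^2\le4K\|D_I\|_q^2\le4(q-1)\|g\|_q^2.$$
This is the claim with $\sqrt K\|g\|_q$ in place of $r_q$.

Now reveal the training observations one at a time. Each martingale difference of $g(Z_i;S_k)$ has $L^q$ norm at most $\rho_q/\sqrt n$. Therefore $\|g\|_q^2\le(q-1)\rho_q^2$. Revealing only fold $l\ne k$, conditionally on everything else, gives $\|\Delta_lg(Z_i;S_k)\|_q^2\le(q-1)\rho_q^2/K$. The summands of $\Delta_lD_I$ are again independent and centered given $S_k$. Thus
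$$\|\Delta_lD_I\|_q^2\le\frac{(q-1)^2\rho_q^2}{K^2}\quad(l\ne k),\qquad\|\Delta_kD_I\|_q^2=\|D_I\|_q^2\le\frac{(q-1)^2\rho_q^2}{K}.$$
Summing over $l$ gives the claim with $\rho_q$ in place of $r_q$. ∎

Since $\Delta_kD_k=D_k$, we have $D_k=\mathcal R_k\sum_l\mathcal R_l\Delta_lD_k$. Applying Lemma 4 twice and then Lemma 5, we obtain
$$\|D\|_q^2\lesssim_q\sum_{k,l}\|\Delta_lD_k\|_q^2\lesssim_qr_q^2.\tag{4}$$

Split each fold into two parts, each of size at least $\lfloor m/2\rfloor$, and write $D_k=D_k'+D_k''$ accordingly. The identity $\mathrm I=K^{-1}(\sum_k\mathbb E_k+\mathcal L)$ gives
$$D=\frac1K\sum_{k=1}^K\bigl(\mathbb E_kD+\mathcal LD_k'+\mathcal LD_k''\bigr).\tag{5}$$
The variable $\mathbb E_kD$ ignores fold $k$. The variable $D_k'$ ignores the second part of that fold, and so does $\mathcal LD_k'$. Likewise, $\mathcal LD_k''$ ignores the first part.

All these variables have $L^q$ norm $\lesssim_qr_q$. For $\mathbb E_kD$ this follows from (4). For the others it follows from Lemma 5, since
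$$\|\mathcal LD_I\|_q\le\sqrt K\Bigl(\sum_l\|\Delta_lD_I\|_q^2\Bigr)^{1/2}.$$
Minkowski's inequality and Lemma 1, applied to (5), give $\|D\mathbf 1_\delta\|_q\lesssim_qr_q\min\{1,\sqrt K\delta\}^{1/q}$. ∎

## Appendix C. Proof of Theorem 1(b)

We prove a more general statement. Theorem 1(b) is the case $F_i=n^{-1/2}g(Z_i;S_k)$ for $i\in I_k$.

**Proposition 1.** *Let $F_1,\dots,F_n$ be functions of $\mathbf Z=(Z_1,\dots,Z_n)$ with $\mathbb E[F_i\mid Z_i]=0$ and $\mathbb E[F_i\mid(Z_j)_{j\ne i}]=0$. Suppose that changing any one $Z_j$ with $j\ne i$ changes $F_i$ by at most $\rho/n$. Then for $\delta\ge\beta$,*
$$\mathbb E\Bigl[\Bigl(\sum_iF_i\Bigr)^2\mathbf 1_\delta\Bigr]\lesssim\rho^2\delta.$$

To our knowledge, the reduction to the cube by two copies and the fixed-point count behind Lemma 6(a) are due to [17]. The new ingredient is the localized bound in Lemma 6(b). Its monotone shift is in the spirit of Erdős's argument for the Littlewood–Offord problem [10]. We prove both parts in full.

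### C.1 A localized exponential bound on the cube

Let $\theta=1/70$, and let $d(x,y)$ be the Hamming distance on $\{-1,1\}^n$.

**Lemma 6.** *Let $x$ be uniform on $\{-1,1\}^n$. Let $h:\{-1,1\}^n\to\mathbb R^n$ satisfy $|h_i(x)-h_i(y)|\le\theta\,d(x,y)/n$ for all $i,x,y$.*

*(a) We have $\mathbb E\exp(\langle x,h(x)\rangle-|h(x)|^2)\le2$.*

*(b) Let $n^{-1/2}\le\delta\le1$, let $J$ be an interval of length $2\delta$, and let $w\in[0,\infty)^n$ satisfy $\sum_iw_i^2\mathbf 1\{w_i\le\delta\}\le1$. Define*
$$A(x)=\{i:w_i\le\delta,\ x_i=-1,\ |h_i(x)|\le1\},\qquad\mathcal A=\Bigl\{x:\langle w,x\rangle\in J,\ \sum_{i\in A(x)}w_i^2\ge\tfrac1{32}\Bigr\}.$$
*Then $\mathbb E[\exp(\langle x,h(x)\rangle-|h(x)|^2)\mathbf 1_{\mathcal A}(x)]\lesssim\delta$.*

*Proof.* For part (a), take $w=0$ in Steps 1 and 2.

*Step 1: random maps.* Put $s_i=w_i\mathbf 1\{w_i\le\delta\}+n^{-1/2}$, so that $|s|\le2$ and $\sum_is_i\le2\sqrt n$. For $|t|\le1$, let $h^t=h+ts$. Let $\Lambda_1,\dots,\Lambda_n$ be independent with distribution function $H(v)=(1+e^{-2v})^{-1}$.

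Call a point $x$ *$t$-fixed* if $x_i=\operatorname{sign}(h_i^t(x)-\Lambda_i)$ for all $i$. Since $\cosh v\le e^{v^2/2}$,
$$\mathbb P(x\text{ is $t$-fixed})=\prod_i\frac{e^{x_ih_i^t(x)}}{2\cosh h_i^t(x)}\ge2^{-n}\exp\bigl(\langle x,h(x)\rangle-|h(x)|^2+t\langle x,s\rangle-4t^2\bigr).\tag{6}$$

Let $\mathbb P_{x,t}$ denote probability conditional on this event. Under $\mathbb P_{x,t}$, the gaps $G_i=|\Lambda_i-h_i^t(x)|$ are independent. The logistic law is symmetric and has hazard rate $2H\le2$. For $i\in A(x)$ we also have $\Lambda_i>h_i^t(x)\ge-3$. Hence, for $v\ge0$,
$$\mathbb P_{x,t}(G_i\le v)\le2v\quad\text{for all }i,\qquad\mathbb P_{x,t}(G_i<v)\ge1-e^{-2H(-3)v}\quad\text{for }i\in A(x).\tag{7}$$

*Step 2: fixed points at one level.* Call a set of $\nu\ge1$ indices a *cluster* if each of its members satisfies $G_i\le3\theta\nu s_i/\sqrt n$. By (7), the expected number of clusters of size $\nu$ under $\mathbb P_{x,t}$ is at most
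$$\frac1{\nu!}\Bigl(\sum_i\frac{6\theta\nu s_i}{\sqrt n}\Bigr)^\nu\le(12e\theta)^\nu\le2^{-\nu}.\tag{8}$$

Suppose that $x$ is $t$-fixed and $y$ is $t'$-fixed, with $\nu=d(x,y)\ge1$ and
$$0\le t'-t\le2\theta\nu/\sqrt n.\tag{9}$$
If $x_i\ne y_i$, then $\Lambda_i$ lies between $h_i^t(x)$ and $h_i^{t'}(y)$. So $G_i\le\theta\nu/n+(t'-t)s_i\le3\theta\nu s_i/\sqrt n$. Thus the coordinates where $x$ and $y$ differ form a cluster.

Let $N_t$ count the $t$-fixed points in any given subset of the cube. Taking $t'=t$ and using (8), we get $\mathbb E[N_t(N_t-1)]\le\mathbb EN_t$. The Cauchy–Schwarz inequality then gives
$$\mathbb EN_t\le2\,\mathbb P(N_t>0).\tag{10}$$
For the whole cube and $t=0$, (6) and (10) prove (a). From now on, $N_t$ counts the $t$-fixed points in $\mathcal A$.

*Step 3: fixed points at different levels.* Let $x\in\mathcal A$ and $t'=t+j\delta\le1$, where $j\ge1$ is an integer. We bound $\mathbb P_{x,t}(N_{t'}>0)$. Suppose that $y\in\mathcal A$ is $t'$-fixed, and let $\nu=d(x,y)\ge0$.

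If (9) holds, then $\nu\ge j\delta\sqrt n/(2\theta)\ge j$, so there is a cluster of size at least $j$. By (8), this has probability at most $2^{1-j}$.

If (9) fails, then for every $i$,
$$h_i^{t'}(y)-h_i^t(x)\ge j\delta s_i-\theta\nu/n\ge j\delta s_i/2.$$
Hence $y\ge x$ coordinatewise. For $i\in A(x)$, put $\chi_i=\mathbf 1\{G_i<j\delta w_i/2\}$. If $\chi_i=1$, then $y_i=1$ while $x_i=-1$. Both $\langle w,x\rangle$ and $\langle w,y\rangle$ lie in $J$, so $\sum_{i\in A(x)}w_i\chi_i\le\delta$. This event does not involve $y$.

Since $j\delta w_i\le2$, (7) gives $p_i:=\mathbb P_{x,t}(\chi_i=1)\ge cj\delta w_i$ for an absolute constant $c>0$. Using $w_i\le\delta$ and Markov's inequality,
$$\mathbb P_{x,t}\Bigl(\sum_{i\in A(x)}w_i\chi_i\le\delta\Bigr)\le e\prod_{i\in A(x)}\bigl(1-p_i(1-e^{-w_i/\delta})\bigr)\le\exp\Bigl(1-\sum_{i\in A(x)}\frac{p_iw_i}{2\delta}\Bigr)\le e^{1-cj/64}.$$
Combining the two cases, $\sum_{j\ge1}\mathbb P_{x,t}(N_{t+j\delta}>0)\le C$, where the sum runs over $t+j\delta\le1$ and $C$ is absolute.

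*Step 4: summing over levels.* Let $\mathcal T=\delta\mathbb Z\cap[-1,1]$ and $M=\sum_{t\in\mathcal T}\mathbf 1\{N_t>0\}$. A union bound over $x\in\mathcal A$, Step 3 and (10) give
$$\mathbb EM^2\le\mathbb EM+2C\sum_{t\in\mathcal T}\mathbb EN_t\le(1+4C)\,\mathbb EM.$$
Hence $\mathbb EM\le1+4C$, and $\sum_{t\in\mathcal T}\mathbb EN_t\lesssim1$ by (10). The grid $\mathcal T$ is symmetric, so $\sum_{t\in\mathcal T}e^{t\langle x,s\rangle}\ge|\mathcal T|\ge1/\delta$. Summing (6) over $t\in\mathcal T$ and $x\in\mathcal A$ proves (b). ∎

### C.2 Proof of Proposition 1

We may assume $\rho>0$. Draw $n$ independent pairs of independent observations, and label each pair $(Z_i^+,Z_i^-)$ so that $\psi(Z_i^+)\ge\psi(Z_i^-)$. Let $x$ be uniform on the cube and independent of the pairs. Then $\mathbf Z=(Z_i^{x_i})_i$ and $\mathbf Z'=(Z_i^{-x_i})_i$ are independent i.i.d. samples. Given the pairs, $W$ equals a constant plus $\langle w,x\rangle$, where
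$$w_i=\frac{\psi(Z_i^+)-\psi(Z_i^-)}{2\sqrt n}\ge0.$$

Let $\mathbf Z^{(i)}$ be $\mathbf Z$ with $Z_i$ replaced by $Z_i'$. Define
$$h_i(x)=\frac{\theta}{2\rho}\,x_i\bigl(F_i(\mathbf Z)-F_i(\mathbf Z^{(i)})\bigr),\qquad X=\langle x,h(x)\rangle.$$
Given the pairs, $h_i$ does not depend on $x_i$, and flipping another coordinate changes it by at most $\theta/n$. So Lemma 6 applies to both $h$ and $-h$. Moreover, $\mathbb E[X\mid\mathbf Z]=\frac\theta{2\rho}\sum_iF_i$. By Jensen's inequality, it suffices to prove $\mathbb E[X^2\mathbf 1_\delta]\lesssim\delta$.

Apply Lemma 3 to $x_ih_i$, viewed as a function of $\mathbf Z$ conditionally on $\mathbf Z'$. It gives $\|h_i\|_8\lesssim n^{-1/2}$ and $\mathbb E[h_i^4\mathbf 1_\delta]\lesssim\delta/n^2$. Therefore
$$\mathbb E|h|^8\lesssim1,\qquad\mathbb E[|h|^4\mathbf 1_\delta]\lesssim\delta.\tag{11}$$
For $a\in\{2,4\}$ we have the pointwise bound
$$X^a\lesssim e^{X-|h|^2}+e^{-X-|h|^2}+|h|^{2a}.\tag{12}$$
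Lemma 6(a), (11) and (12) give $\mathbb EX^4\lesssim1$. This settles the case $\delta\ge1/4$. Since $\mathbf 1_\delta$ increases with $\delta$, it remains to treat $4\beta\le\delta\le1$.

Let $\mathcal G$ be the event that $\sum_iw_i^2\mathbf 1\{w_i\le\delta\}\le1$ and $\sum_{i\in A(x)}w_i^2\ge1/32$. We claim that $\mathbb P(\mathcal G^c)\lesssim\delta^2$.

Indeed, $\sum_i\mathbb Ew_i^2=1/2$ and $\sum_i\mathbb Ew_i^3\le\beta$. The sum $\sum_iw_i^2\mathbf 1\{w_i\le\delta\}$ has mean at most $1/2$. The sum $\sum_iw_i^2\mathbf 1\{w_i\le\delta,\,x_i=-1\}$ has mean at least $\frac12(\frac12-\beta/\delta)\ge1/8$. Both have independent terms and variance at most $\delta^2/2$. By Chebyshev's inequality, outside an event of probability $O(\delta^2)$, the first is at most $1$ and the second is at least $1/16$. The indices with $|h_i|>1$ contribute at most $\delta^2|h|^2$ to the second sum. By (11), this exceeds $1/32$ with probability $O(\delta^2)$. The claim follows.

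Now apply Lemma 6(b) to $h$ and $-h$, conditionally on the pairs. With (11) and (12), it gives $\mathbb E[X^2\mathbf 1_\delta\mathbf 1_{\mathcal G}]\lesssim\delta$. Finally,
$$\mathbb E[X^2\mathbf 1_{\mathcal G^c}]\le\|X\|_4^2\,\mathbb P(\mathcal G^c)^{1/2}\lesssim\delta.\qquad∎$$

## Appendix D. Proofs for confidence intervals and applications

### D.1 Proof of Theorem 4

Write $u_i=u(Z_i;S_k)$ for $i\in I_k$. The ratio $\hat\sigma/\sigma$ is the empirical standard deviation of the numbers $\psi(Z_i)+u_i$. By the triangle inequality, $|\hat\sigma/\sigma-1|\le V+Q$, where
$$V=\Bigl(\frac1n\sum_iu_i^2\Bigr)^{1/2},\qquad Q=\Bigl|\frac1n\sum_i\psi(Z_i)\Bigr|+\Bigl|\frac1n\sum_i(\psi(Z_i)^2-1)\Bigr|.$$
The event in the theorem, in either its strict or non-strict form, can differ from $\{W\le z\}$ only if $|W-z|\le|D|+|z|V+|z|Q$. It therefore suffices to bound $\mathbb P(|W-z|\le3Y)$ for $Y=|D|$, $Y=|z|Q$ and $Y=|z|V$. We use $\Psi_q(K,\lambda r)\le\lambda\Psi_q(K,r)$ for $\lambda\ge1$.

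The term $|D|$ is handled as in Theorem 2.

For $Q$, split each of its two sums into two halves of the sample. Each half-sum ignores at least $\lfloor n/2\rfloor$ observations and has $L^2$ norm at most $\beta_4$. Lemma 1 gives $\mathbb E[Q^2\mathbf 1_\delta]\lesssim\beta_4^2\delta$.

For $V$ and finite $q$, we have $V^q\le n^{-1}\sum_i|u_i|^q$. Each $u_i$ ignores the other $m-1\ge\lfloor m/2\rfloor$ observations of its fold. The martingale bound used in Lemma 5 gives $\|u_i\|_q\lesssim_q\tilde r_q$. By Lemma 1,
$$\mathbb E[V^q\mathbf 1_\delta]\lesssim_q\tilde r_q^q\min\{1,\sqrt K\delta\}.$$
For $q=\infty$, Lemma 3 applied to each $u_i$ gives $\mathbb E[V^4\mathbf 1_\delta]\lesssim\tilde\rho_\infty^4\delta$.

In each case, Lemma 2 gives the required bound. ∎

### D.2 Proof of Corollary 1

The statistic equals $W+n^{-1/2}\sum_ig(Z_i;S)$. As in [4], put $F_i=n^{-1/2}\mathbb E[g(Z_i;S^i)\mid S]$. These functions satisfy the hypotheses of Proposition 1 with $\rho=2\sqrt n\,\varepsilon/\sigma$. Also $|F_i-n^{-1/2}g(Z_i;S)|\le\rho/n$.

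The statistic therefore differs from $W$ by at most $Y=|\sum_iF_i|+\rho$. By Proposition 1 and (1), $\mathbb E[Y^2\mathbf 1_\delta]\lesssim\rho^2\delta$. Apply Lemma 2(a). ∎

### D.3 Proof of Corollary 2

With the half-fold sums of Appendix B,
$$\frac{\sqrt n(\hat\theta-\theta_0)}{\sigma}-W=\frac1K\sum_k\Bigl(KD_k'+KD_k''+\frac{\sqrt n(R(S_k)-\theta_0)}{\sigma}\Bigr).$$
Each of the three variables in parentheses ignores at least $\lfloor m/2\rfloor$ observations. Their $L^2$ norms are at most $\sqrt Ke_1$, $\sqrt Ke_1$ and $e_2$, respectively. By Lemma 1, the left side multiplied by $\mathbf 1_\delta$ has $L^2$ norm
$$\lesssim(\sqrt Ke_1+e_2)\min\{1,\sqrt K\delta\}^{1/2}.$$
The terms $Q$ and $V$ are bounded as in D.1, now with $\|u_i\|_2=e_1$. Lemma 2 completes the proof. ∎

## Appendix E. Proofs of the lower bounds

### E.1 Proof of Theorem 5

*Construction.* Let $Z$ be uniform on $\{-1,1\}$. Put
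$$a=\epsilon_z\Psi_q(K,\rho),\qquad b=\max\{15K^{-1/2},a\},\qquad f(v)=a\operatorname{clip}\bigl((1-1/K)z-v\bigr),$$
where $\operatorname{clip}$ is the projection onto $[-b,b]$. The constant $\epsilon_z\in(0,1)$ depends only on $z$. Since $\Psi_q(K,\rho)\le1$, we can choose it so that $ab\le1/2$ and $az\le1$. If $z>0$, we also require $\epsilon_z\le z/2$.

On a training sample $S$, the algorithm predicts $-\frac12(1+f(v_S))$, where $v_S=n^{-1/2}\sum_{\zeta\in S}\zeta$. Under the absolute loss,
$$\ell(\zeta;S)=1+\tfrac12\zeta\,(1+f(v_S)).$$
Hence $R\equiv1$, $\psi(\zeta)=\zeta$, $\sigma=\frac12(1+\mathbb Ef(v_S))\ge1/4$, and $u=g$.

*Stability.* One replacement changes $f(v_S)$ by at most $2a/\sqrt n$. It causes no change unless $|v_S-(1-1/K)z|\le b+2/\sqrt n$. By (1), this event has probability $\lesssim b$. Therefore
$$\rho_q\lesssim ab^{1/q}\lesssim\max\{aK^{-1/(2q)},\,a^{1+1/q}\}\le\epsilon_z\rho,$$
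with $1/\infty=0$. For small enough $\epsilon_z$, the problem belongs to $\mathcal P_q(\rho)$.

*A pathwise inequality.* Let $X_k=n^{-1/2}\sum_{i\in I_k}Z_i-W/K$, so that $\sum_kX_k=0$. Put
$$y=(1-1/K)(W-z),\qquad f_k=f(v_{S_k})=a\operatorname{clip}(X_k-y),\qquad f_\circ=a\operatorname{clip}(-y),$$
and let $\bar f=K^{-1}\sum_kf_k\in[-1/2,1/2]$. Then
$$2\sqrt n(\hat R_n-R_n)=W(1+\bar f)+\Gamma,\qquad\Gamma=\sum_kX_k(f_k-f_\circ).\tag{13}$$
The map $\operatorname{clip}$ is nondecreasing and $1$-Lipschitz. So every term of $\Gamma$ is nonnegative, and
$$\sum_k(f_k-\bar f)^2\le\sum_k(f_k-f_\circ)^2\le a\Gamma.$$
It follows that $4\hat\sigma^2\le K^{-1}\sum_k(1+f_k)^2\le(1+\bar f)^2+a\Gamma/K$. Using $1+\bar f\ge1/2$, $az\le1$ and $K\ge2$, we obtain
$$2z\hat\sigma\le z(1+\bar f)+\Gamma/2.\tag{14}$$
By (13) and (14), $W>z-\Gamma/3$ implies $\sqrt n(\hat R_n-R_n)>z\hat\sigma$.

*The upper tail.* We may assume $n\ge2(z+1)^2$, since smaller $n$ are covered by enlarging $C_z$. Given $W$, each fold is a sample without replacement from $n$ signs. Its centered even moments are bounded by those for sampling with replacement [12, Theorem 4]. Thus
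$$\mathbb E[X_k^4\mid W]\le7/K^2,\qquad\mathbb E[X_k^8\mid W]\lesssim K^{-4}.\tag{15}$$

Condition on a value of $W$ in $(z-a/48,z]$. Then $W^2\le n/2$, and
$$\mathbb E[X_k^2\mid W]=\frac1K\Bigl(1-\frac{W^2}n\Bigr)\frac{n-m}{n-1}\ge\frac1{4K}.$$
Also $|y|\le b/2$, so $\Gamma\ge aU$ with $U=\sum_kX_k^2\mathbf 1\{|X_k|\le b/2\}$. By (15),
$$\mathbb E[U\mid W]\ge\frac14-\frac{28}{Kb^2}\ge\frac18,\qquad\mathbb E[U^2\mid W]\le7.$$
The Paley–Zygmund inequality gives $\mathbb P(U\ge1/16\mid W)\ge1/1792$. When $U\ge1/16$, we have $W>z-\Gamma/3$. Consequently,
$$\mathbb P\bigl(\sqrt n(\hat R_n-R_n)>z\hat\sigma\bigr)\ge\mathbb P(W>z)+\frac{\mathbb P(z-a/48<W\le z)}{1792}\ge1-\Phi(z)+c_z'a-Cn^{-1/2}.\tag{16}$$
The last step is the Berry–Esseen theorem for $W$, and $c_z'>0$ depends only on $z$. This proves the first claim.

*The lower tail.* Let $z>0$ and $K\ge(30/z)^2$, so that $b\le z/2$. By (13) and (14), $W<-z-3\Gamma$ implies $\sqrt n(\hat R_n-R_n)<-z\hat\sigma$.

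On $\{W<-z\}$ we have $-y\ge z$. Hence $f_k=f_\circ$ unless $X_k<-z/2$, and so $\Gamma\le4az^{-2}\sum_kX_k^4$. By (15), the variable $Y=3\Gamma\,\mathbf 1\{W<-z\}$ satisfies $\mathbb E[Y^2\mid W]\lesssim a^2/(z^4K^2)$. Now (1) and Lemma 2(a), applied at the threshold $-z$, give
$$\mathbb P\bigl(\sqrt n(\hat R_n-R_n)<-z\hat\sigma\bigr)\ge1-\Phi(z)-\frac{Ca}{z^2K}-Cn^{-1/2}.$$
Add this to (16), and choose $K_z\ge(30/z)^2$ so that $C/(z^2K_z)\le c_z'/2$. ∎

### E.2 Proof of Theorem 3

For $z=0$, the event in Theorem 5 is $\{T>0\}$. So some problem in $\mathcal P_q(\rho)$ has $d_n\ge c_0\Psi_q(K,\rho)-C_0n^{-1/2}$. This proves the theorem when $c_0\Psi_q(K,\rho)\ge2C_0n^{-1/2}$.

Otherwise, take $f\equiv0$ in the construction. Then $T=W$ has an atom of mass $\gtrsim n^{-1/2}$, and hence $d_n\gtrsim n^{-1/2}\gtrsim n^{-1/2}+\Psi_q(K,\rho)$. ∎
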